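# An entropy power inequality for pairwise tensor recommender systems with Gaussian contexts

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tensor factorization with dependency (TFD) scores an item by adding a user–item term to an item–context term. We ask how much dependency this form forces on the recommendations. Draw a user and a context independently, and let $I_U$ and $I_V$ be the mutual information of the top-scoring item with each of them. Under a CP model both can vanish. Under TFD their sum exceeds an absolute constant, provided that the top item is unique and no item has probability above one half. For Gaussian contexts and arbitrary users we find the sharp trade-off: as the largest item probability tends to zero, $e^{-2I_U}+e^{-2I_V}\le 1+o(1)$, uniformly in the rank. The total dependency is therefore asymptotically at least one bit. At fixed rank it is asymptotically at least $d$ bits if the recommended item factors spread over $d$ dimensions. The Shannon–Stam inequality with one Gaussian summand is a special case.

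**MSC2020 subject classifications:** Primary 62B10, 94A17; secondary 62H25, 49Q22.

**Keywords and phrases:** Context-aware recommender system, dependency among modes, entropy power inequality, optimal transport, shared latent factor.

## 1. Introduction

A context-aware recommender system chooses an item for a given user in a given context, usually by maximizing a score stored in a three-way tensor. The CP model lets all three modes interact. Pairwise interaction tensor factorization (PITF) [17] keeps only two-way terms. The TFD model of Zhang, Yuan and Qu [23] also drops the user–context term, which cannot affect a ranking of items, and uses one item factor in both remaining terms.

In [23], dependency is something that the model is designed to capture, and it is displayed through correlations of averaged ratings. The converse question appears not to have been asked: *how much dependency does the model impose?* An operator may want all users to receive about the same mix of items, and all contexts to carry about the same mix. A Latin square achieves both with a deterministic rule, and so does a CP score of rank at most four. We determine how far an additive score must stay from this goal.

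The closest results concern sums. For independent vectors $X,Y$ in $\mathbb R^d$ with finite entropies and variances, the entropy power inequality [19, 20] can be written as

$$e^{-2I(X+Y;X)/d}+e^{-2I(X+Y;Y)/d}\le1. \tag{1}$$

There are versions for linear images [22] and for torsion-free groups [21]. A recommendation, however, retains only which of finitely many convex regions contains the sum of the user and context factors. Data processing then bounds its information in the wrong direction for (1). Entropy bounds for functions injective in each argument [24] include addition in finite groups, where both informations can vanish. On the combinatorial side, the bound of [13] on the border subrank of matrix multiplication implies that strict maximizers of an additive score fill at most $\lceil 3n^2/4\rceil$ cells of an $n\times n$ Latin square. It does not cover tables in which items repeat.

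In this paper, we show that for Gaussian contexts the inequality (1) survives the passage from the sum to the maximizer, up to a remainder that vanishes as the recommendations become diverse. The result has three features.

First, the user scores are unrestricted, and the item factors need only be distinct. For $d=1$ the remainder depends only on the largest item probability, and not on the rank.

Second, every point of the limiting trade-off curve is approached by TFD models. For the factor distributions simulated in [23], the total dependency at rank $R\ge2$ lies between $R-1$ and $R$ bits in the limit of many items.

In addition, some dependency remains without the Gaussian assumption, although the constant we obtain in that case is very small.

The proofs use several known ideas. Coupling two laws through transport maps from one Gaussian appears in [7, 18] and, together with Caffarelli's theorem, in [1]. Our use of the convex regions attached to a set of items is modeled on Brendle's proof of the logarithmic Sobolev inequality on submanifolds [5]. Revealing the context along a Brownian path follows [9, 10, 14]. The distribution-free argument is in the spirit of fractional triangle decompositions of dense tripartite graphs [4, 16].

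Section 2 fixes notation and states the results we quote. Section 3 formulates the problem, and Section 4 gives the theorems. Section 5 contains examples, and Section 6 is a discussion. Proofs are in the Appendix.

## 2. Background and notation

TFD gives item $j$ the score $\langle a,b_j\rangle+\langle b_j,c\rangle$ for a user with factor $a$ and a context with factor $c$. The binary and ordinal links of [23] preserve the order of these scores. An item intercept is obtained from one extra coordinate, in which $a$ equals 1 and $c$ equals 0.

We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information, in natural units. One bit is $\log2$. The standard Gaussian law on $\mathbb R^R$ is $\gamma$, its density is $\varphi$, and $Z,Z'$ are independent vectors with this law. The upper tail of $N(0,1)$ is $\bar\Phi$.

For a nonempty open convex set $C$, let $\gamma_C$ be $\gamma$ conditioned on $C$, with mean $m_C$ and covariance $\Sigma_C$. Put $\Delta(C)=\operatorname{tr}(\mathrm{Id}-\Sigma_C)$. We use six standard facts.

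**(F1)** [6] There is a 1-Lipschitz gradient of a convex function that maps $\gamma$ to $\gamma_C$. By the Gaussian Poincaré inequality, it follows that $\Sigma_C\preceq\mathrm{Id}$.

**(F2)** [15] If $F$ is a Lipschitz gradient of a convex function, then $F(Z)$ has a density if and only if $DF\succ0$ almost everywhere. In that case $h(F(Z))=h(Z)+E\log\det DF(Z)$ whenever one side is finite.

**(F3)** [11] For Lipschitz real functions $f,g$,
$$\operatorname{Cov}(f(Z),g(Z))=\int_0^1E\big\langle\nabla f(\rho Z+\sqrt{1-\rho^2}Z'),\nabla g(Z)\big\rangle\,d\rho .$$

**(F4)** [3] A convex polyhedron with $\gamma(C)=\bar\Phi(z)$ satisfies $\int_{\partial C}\varphi\ge(2\pi)^{-1/2}e^{-z^2/2}$. For $z>0$ this is at least $z\gamma(C)$.

**(F5)** [12] A nonnegative variable with a log-concave density has standard deviation at most its mean.

**(F6)** [2] Let $S$ have a density and a finite mean, let $b_1,\dots,b_n$ be distinct, and let $p$ be a positive probability vector. Then for some $\pi\in\mathbb R^n$ the maximizer of $\pi_j+\langle S,b_j\rangle$ has law $p$. Indeed, any minimizer of $E\max_j(\pi_j+\langle S,b_j\rangle)-\sum_jp_j\pi_j$ has this property.

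## 3. General methodology

### 3.1. Dependency of a recommendation

Let $U,V\in\mathbb R^n$ be independent random vectors, holding the user–item and item–context scores of $n$ items. The recommendation is

$$J=\arg\max_j\,(U_j+V_j),$$

and we assume throughout that the maximizer is almost surely unique. This covers TFD, where $U_j=\langle a,b_j\rangle$ and $V_j=\langle c,b_j\rangle$. It also covers PITF, whose user–context term cancels.

Let $p_j=P(J=j)$ and $\delta=\max_jp_j$. Items with $p_j=0$ are deleted. We measure dependency by

$$I_U=I(J;U),\qquad I_V=I(J;V).$$

Thus $I_U$ is the average Kullback–Leibler divergence of one user's mix of items from the overall mix. In TFD, $I_U=I(J;a)$ and $I_V=I(J;c)$.

A three-way interaction can remove both dependencies. Let $a,c$ be independent standard complex Gaussians, and give item $j$ the score $\operatorname{Re}(ac\,e^{-2\pi\mathrm ij/n})$. This is a real CP model of rank at most four. The argument of $ac$ is uniform given either factor. Hence $J$ is uniform, independent of $a$, and independent of $c$.

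### 3.2. Choice regions under Gaussian contexts

**Assumption 1.** *The vector $V$ is Gaussian, and no difference $V_j-V_l$ with $j\ne l$ is constant.*

This holds in TFD when the context factor is a nondegenerate Gaussian and the item factors are distinct, as in the simulation designs of [23]. After moving the mean of $V$ into $U$, we can write

$$V_j=\langle Y,b_j\rangle,\qquad Y\sim N(0,\mathrm{Id}_R),$$

with distinct $b_j\in\mathbb R^R$. From now on $b_j$ denotes this whitened factor. A user with scores $u$ receives item $j$ when $Y$ lies in the polyhedron

$$C_j(u)=\{y:\ u_j+\langle y,b_j\rangle>u_l+\langle y,b_l\rangle\text{ for all }l\ne j\}.$$

Two quantities describe what $J$ reveals about the context:

$$\kappa=E\big|E[Y\mid U,J]\big|^2,\qquad M=E\big|E[Y\mid J]\big|^2 .$$

They are the context variance explained by the recommendation when the user is known and when the user is unknown. Since $E|Y|^2=R$,

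$$\kappa=E\,\Delta(C_J(U)). \tag{2}$$

A region that is thin in $d$ directions has $\Delta$ nearly $d$ or more, so $\kappa$ acts as a dimension.

## 4. Theory

We begin with arbitrary distributions. Let $\varepsilon_U$ be the total variation distance between the law of $(U,J)$ and the product of its marginals, and define $\varepsilon_V$ likewise.

**Theorem 1.** *If $\delta\le1/2$, then $\varepsilon_U+\varepsilon_V\ge1/6272$. Consequently $I_U+I_V\ge6272^{-2}$.*

Theorem 1 shows that no increase of rank lets an additive score approach the CP example. The remaining results concern Gaussian contexts. The first holds for every finite set of items, with no remainder.

**Theorem 2.** *Under Assumption 1, for every $s>0$,*

$$I_U\ \ge\ \kappa\log s+\tfrac12(\kappa-s^2M). \tag{3}$$

*In particular, $M\ge\kappa\,e^{-2I_U/\kappa}$ whenever $\kappa>0$.*

Theorem 2 says that concealing the user can conceal the context only to the extent that the recommendation reveals the user. It already gives a usable bound for moderate numbers of items.

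**Corollary 1.** *Under Assumption 1, $I_U+I_V\ge\kappa/2$. If $P(J=j\mid U)\le\bar\Phi(z)$ almost surely for all $j$, where $z>0$, then $I_U+I_V\ge(1-z^{-2})/2$.*

For instance, if no user receives the same item in more than 1% of contexts, the total dependency exceeds $0.58$ bit. The sharp constant is given by the next theorem.

**Theorem 3.** *Under Assumption 1, if $\delta<1$, then*

$$e^{-2I_U}+e^{-2I_V}\le1+\frac{31}{\log(1/\delta)} .$$

*Consequently $I_U+I_V\ge\log2-31/\log(1/\delta)$.*

Some remainder is necessary, because a constant $U$ gives $1+e^{-2H(J)}$ on the left. Ours is crude, and the role of Theorem 3 is to identify the limit.

Next, we let the recommended items spread in several directions. Rescale all scores so that $|b_j|\le1$, and for an integer $1\le d\le R$ define

$$\delta_d=\inf_{0<\epsilon\le1}\ \epsilon^{1-d}\sup_{x\in\mathbb R^R}P(|b_J-x|\le\epsilon).$$

Then $\delta_d\ge\delta_1=\delta$. The number $\delta_d$ is small when, at some fine scale $\epsilon$, all balls have probability of order $\epsilon^d$ or less.

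**Theorem 4.** *There is a constant $C_R$, depending only on $R$, such that under Assumption 1, if $\delta_d<1$, then*

$$e^{-2I_U/d}+e^{-2I_V/d}\le1+\frac{C_R}{\log(1/\delta_d)} .$$

*Consequently $I_U+I_V\ge d\log2-dC_R/\log(1/\delta_d)$.*

Theorem 4 requires no linear or smooth structure on the set of item factors. The bounds on $I_U+I_V$ in Theorems 3 and 4 follow from the displayed inequalities by the arithmetic–geometric mean inequality.

## 5. Examples

### 5.1. Grids and sharpness

Let $R=d$, and let $X$ be independent of $Y$, with finite variance and finite entropy. Take the $b_j$ to be a cubic grid of $N^d$ points with spacing $1/(N\sqrt d)$ in the unit ball. By (F6), choose intercepts for which the maximizer $J$ of $\pi_j+\langle X+Y,b_j\rangle$ is uniform. This is a TFD model with intercepts. Taking $\epsilon$ equal to a third of the spacing gives $\delta_d=O(1/N)$.

Since $J$ is a function of $X+Y$, we have $I_U\le I(X+Y;X)$ and $I_V\le I(X+Y;Y)$. Letting $N\to\infty$ in Theorem 4 therefore gives (1) for Gaussian $Y$.

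For $X\sim N(0,\sigma^2\mathrm{Id})$, the same upper bounds read

$$e^{-2I_U/d}\ge\frac1{1+\sigma^2},\qquad e^{-2I_V/d}\ge\frac{\sigma^2}{1+\sigma^2}.$$

By Theorem 4, both become equalities in the limit. As $\sigma$ varies, these limits trace the whole trade-off curve. Hence only the remainders in Theorems 3 and 4 can be improved.

### 5.2. Gaussian item factors

Let $R\ge2$, and fix a realization of independent $N(0,\mathrm{Id}_R)$ item factors $b_1,b_2,\dots$. Apply TFD to the first $n$ items, with $c\sim N(0,\mathrm{Id}_R)$ and any user distribution satisfying $E|a|^{R-1}<\infty$. We claim that, for almost every realization,

$$\liminf_{n\to\infty}\,(I_U+I_V)\ge(R-1)\log2 .$$

Divide the item factors by their largest norm. Their convex hull then converges almost surely to the unit ball [8]. Hence $b_J$ converges to $\omega=(a+c)/|a+c|$, uniformly in $\omega$.

The direction $\omega$ has a bounded density on the sphere, because
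$$\int_0^\infty r^{R-1}\varphi(r\omega-a)\,dr\le C(1+|a|^{R-1}).$$
Thus, for fixed $\epsilon$ and large $n$, every ball of radius $\epsilon$ contains $b_J$ with probability $O(\epsilon^{R-1})$. It follows that $\delta_{R-1}\to0$, and Theorem 4 proves the claim.

If $a$ has the same law as $c$, data processing also gives $I_U+I_V\le R\log2$. Up to a common scale, these are the factor distributions simulated in [23].

## 6. Discussion

In this paper, we show that an additive score makes diverse recommendations depend on the user or on the context. With Gaussian contexts, the least possible dependency is asymptotically one bit per dimension of the recommended set. An operator who needs less must use a three-way interaction, randomize the recommendation, or give up diversity.

Two questions remain open. We do not know whether the sharp bound holds when neither $U$ nor $V$ is Gaussian, where we have only Theorem 1. We also do not know the true order of the remainder.

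There is also a geometric connection. If the items fill a submanifold, the users lie on it, and the context variance tends to zero, then (3) formally becomes Brendle's inequality [5]. We neither prove nor use this limit.

## Appendix A: Proofs

### A.1. Proof of Theorem 1

Let $\mu_1,\mu_2,\mu_3$ be the laws of $U,J,V$, and let $\mu$ be their product. Write $x=(x_1,x_2,x_3)=(u,j,v)$. For a density $g$ with respect to $\mu$, let $g_{\alpha\beta}$ and $g_\alpha$ be its marginal densities. Let $f$ be the density of $(U,J,V)$, so that $f_{13}=1$. Suppose that $\varepsilon_U+\varepsilon_V<1/6272$.

First, we discard a small amount of mass. Dividing $f$ by $\max(1,f_{12},f_{23})$ removes mass at most $\varepsilon_U+\varepsilon_V$. Restricting also to a large bounded set gives $f'\le f$, with all $f'_{\alpha\beta}\le1$ and with $\epsilon:=1-\int f'\,d\mu<1/6272$.

Let $G_\alpha=\{f'_\alpha\ge1-1/56\}$. Markov's inequality gives $\mu_\alpha(G_\alpha^c)\le56\epsilon$. Let $g$ be the restriction of $f'$ to $G_1\times G_2\times G_3$, and put $\eta=1/56+112\epsilon<1/28$. Then

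$$g_{\alpha\beta}\le1,\qquad g_\alpha\ge1-\eta\ \text{ on }G_\alpha,\qquad \int g\,d\mu\ge1-169\epsilon\ge1-\eta. \tag{4}$$

Second, we average over octahedra. Define

$$r(x)=\max_l(u_l+v_l)-u_j-v_j\ge0,\qquad w=g_{12}g_{23}g_{13},\qquad \Gamma=\int rw\,d\mu<\infty .$$

Two points $x,x'$ span an octahedron. Its eight faces are obtained by choosing $x_\alpha$ or $x'_\alpha$ in each mode. The function $r$ is a sum of functions of at most two modes. Hence its sum over the faces with an even number of primes equals its sum over the faces with an odd number.

Integrate this identity against $\mu\otimes\mu$. As the weight, use $g(x)$ times the product of $g_{\alpha\beta}$ over the nine edges with a primed endpoint. We bound each face, using $\prod_i t_i\ge1-\sum_i(1-t_i)$ for $t_i\in[0,1]$.

- The face $x$ contributes zero, because $r=0$ almost everywhere on $\{g>0\}$.
- A face with two primes contributes at most $\Gamma$. To see this, bound the six edge weights outside it by one and use $g_\alpha\le1$.
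- The face $x'$ contributes at least $(1-7\eta)\Gamma$. Fix $x'$ with $w(x')>0$ and integrate over $x$. By (4), the mass of $g$ is at least $1-\eta$, and each of the six other edges removes at most $\eta$.
- A face with one prime contributes at least $(1-7\eta)\Gamma$. Consider $(x_1',x_2,x_3)$ and integrate first over $x_2',x_3'$. Seven edges meet these two vertices, and by (4) each removes at most $\eta$. Integrating $g$ over $x_1$ then supplies the factor $g_{23}$ of $w$.

Therefore $4(1-7\eta)\Gamma\le3\Gamma$. Since $\eta<1/28$, this forces $\Gamma=0$, so $w$ vanishes almost everywhere outside $\{r=0\}$.

Now $w\le1$ and $\mu(r=0)=\sum_jp_j^2\le1/2$, which gives $\int w\,d\mu\le1/2$. But (4) gives $\int w\,d\mu\ge1-3\eta>1/2$, a contradiction. The bound on $I_U+I_V$ follows from Pinsker's inequality. ∎

### A.2. Proof of Theorem 2

By (F6), choose $\pi$ with $\gamma(C_j(\pi))=p_j$ for all $j$. Let $T_j$ be the map in (F1) for $C_j(\pi)$. Write $B_j=DT_j(Z)$, and let $g_j$ and $\Sigma_j'$ be the mean and covariance of $T_j(Z)$.

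Fix $u$, and put $q_j=\gamma(C_j(u))$. For $q_j>0$, let $S_j$ be the map in (F1) for $C_j(u)$. Write $A_j=DS_j(Z)$, and let $m_j$ and $\Sigma_j$ be the mean and covariance of $S_j(Z)$. Draw an index $L$ with law $q$, independently of $Z$, and set

$$X=S_L(Z),\qquad G=T_L(Z),\qquad A=A_L,\qquad B=B_L .$$

Then $X\sim\gamma$, and almost surely $0\prec A,B\preceq\mathrm{Id}$.

*Step 1: the regions stay disjoint under addition.* Adding the defining inequalities shows that $X+tG\in C_L(u+t\pi)$ for $t\ge0$. These regions are disjoint for different values of $L$, so (F2) gives

$$h(X+tG)=H(q)+h(Z)+E\log\det(A+tB).$$

The case $t=0$, applied to $u$ and to $\pi$, gives

$$E\log\det A=-H(q),\qquad \sum_jp_j\lambda_j=-H(p),\quad\text{where }\lambda_j=E\log\det B_j. \tag{5}$$

Nonnegativity of the divergence from $\gamma$ gives
$$h(X+tG)\le h(Z)+tE\langle X,G\rangle+\tfrac12t^2E|G|^2.$$
Put $D=A^{-1/2}BA^{-1/2}\succ0$. Combining these facts,

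$$E\log\det(\mathrm{Id}+tD)\le tE\langle X,G\rangle+\tfrac12t^2E|G|^2 .$$

Divide by $t$ and let $t\downarrow0$. By monotone convergence,

$$E\operatorname{tr}D\le E\langle X,G\rangle. \tag{6}$$

*Step 2: covariances within a region.* Define

$$\bar A_j=\int_0^1E\big[DS_j(\rho Z+\sqrt{1-\rho^2}Z')\mid Z\big]\,d\rho,\qquad \tau=A^{1/2}\bar A_LA^{1/2}.$$

Then $0\preceq\tau\preceq\mathrm{Id}$. Also $\operatorname{tr}\tau=\operatorname{tr}(\bar A_LA)$ and $\operatorname{tr}(\tau D)=\operatorname{tr}(\bar A_LB)$. Apply (F3) to each coordinate, and put $\kappa(u)=\sum_jq_j|m_j|^2$. This yields

$$E\operatorname{tr}\tau=\sum_jq_j\operatorname{tr}\Sigma_j=R-\kappa(u), \tag{7}$$

$$E\operatorname{tr}(\tau D)=E\langle X-m_L,G-g_L\rangle\le\tfrac12\sum_jq_j(\operatorname{tr}\Sigma_j+\operatorname{tr}\Sigma'_j). \tag{8}$$

Subtracting the equality in (8) from (6), we obtain

$$E\operatorname{tr}\big((\mathrm{Id}-\tau)D\big)\le\sum_jq_j\langle m_j,g_j\rangle. \tag{9}$$

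*Step 3: a determinant bound.* Let $N=s(\mathrm{Id}-\tau)+\tau\succ0$. Concavity of the logarithm gives $\log\det N\ge\operatorname{tr}(\mathrm{Id}-\tau)\log s$. The eigenvalues of $ND$ are positive, so $\operatorname{tr}(ND)\ge R+\log\det N+\log\det D$. Therefore

$$s\operatorname{tr}\big((\mathrm{Id}-\tau)D\big)\ge R+\operatorname{tr}(\mathrm{Id}-\tau)\log s+\log\det D-\operatorname{tr}(\tau D).$$

Take expectations and use (5) and (7)–(9):

$$s\sum_jq_j\langle m_j,g_j\rangle\ge\kappa(u)\big(\log s+\tfrac12\big)+H(q)+\sum_jq_j\lambda_j+\tfrac12\sum_jq_j(R-\operatorname{tr}\Sigma_j').$$

*Step 4: averaging over users.* The quantities $g_j,\lambda_j,\Sigma_j'$ do not depend on $u$. The averages of $q_j$, $\kappa(u)$ and $H(q)$ are $p_j$, $\kappa$ and $H(J\mid U)$. The average of $q_jm_j$ is $p_j\bar m_j$, where $\bar m_j=E[Y\mid J=j]$. Moreover, $\sum_jp_j(R-\operatorname{tr}\Sigma'_j)=\sum_jp_j|g_j|^2$. Using (5) once more,

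$$\sum_jp_j\Big(s\langle\bar m_j,g_j\rangle-\tfrac12|g_j|^2\Big)\ge\kappa\big(\log s+\tfrac12\big)-I_U .$$

The left side is at most $s^2M/2$, which proves (3). The last assertion is the case $s=e^{I_U/\kappa}$. ∎

### A.3. Proof of Corollary 1

**Lemma 1.** *Let $C$ be a nonempty open convex polyhedron.*

*(i) The closure of $C$ contains $m_C+\Sigma_C^{1/2}y$ for every $|y|\le1$.*

*(ii) If $\gamma(C)=\bar\Phi(z)$ with $z>0$, then $\Delta(C)\ge1-z^{-2}$.*

*Proof.* Suppose that $\langle\nu,y\rangle\le\beta$ on $C$, with $\nu\neq0$. Under $\gamma_C$, the variable $\beta-\langle\nu,y\rangle$ is nonnegative and log-concave. By (F5), $\beta-\langle\nu,m_C\rangle\ge|\Sigma_C^{1/2}\nu|$. This proves (i).

Let $r$ be the distance from $m_C$ to $\partial C$. By (i), the least eigenvalue of $\Sigma_C$ is at most $r^2$. Since $\Sigma_C\preceq\mathrm{Id}$, it follows that $\Delta(C)\ge1-r^2$.

Apply the divergence theorem to the field $(y-m_C)\varphi(y)$, with outer normal $\nu$. Together with (F4), it gives

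$$\gamma(C)\Delta(C)=\int_{\partial C}\langle y-m_C,\nu\rangle\varphi\ \ge\ rz\,\gamma(C).$$

Thus $\Delta(C)\ge\max(1-r^2,rz)\ge1-z^{-2}$. ∎

A law with mean $m$ has divergence at least $|m|^2/2$ from $\gamma$, so $I_V=I(J;Y)\ge M/2$. Adding (3) with $s=1$ gives $I_U+I_V\ge\kappa/2$. The second claim follows from (2) and Lemma 1(ii). ∎

### A.4. Proof of Theorem 3

Let $Y_t$ be a standard Brownian motion independent of $U$, with $Y_1=Y$. For $0\le t<1$, put $\xi_t=(Y-Y_t)/\sqrt{1-t}$ and define

$$W(t)=I(J;U,Y_t),\qquad K(t)=I(J;Y_t),$$

$$\kappa_t=E\big|E[\xi_t\mid U,Y_t,J]\big|^2,\qquad M_t=E\big|E[\xi_t\mid Y_t,J]\big|^2 .$$

**Lemma 2.** *Let $d,\ell>0$ and $c_1,c_2\ge0$, and put $w=2W/d$. If $1-\kappa_t/d\le(c_1+c_2w(t))/\ell$ for all $t<1$, then*

$$e^{-2I_U/d}+e^{-2I_V/d}\le1+e^{-2H(J)/d}+\frac{4c_1+6c_2}{\ell}.$$

*Proof.* The function $P_j(t,y)=P(J=j\mid Y_t=y)$ is smooth and positive for $t<1$, and $P_j(t,Y_t)$ is a martingale. Differentiating the Gaussian kernel gives
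$$\nabla P_j=\frac{P_j\,E[\xi_t\mid Y_t=y,J=j]}{\sqrt{1-t}}.$$

By Itô's formula, the bounded process $\sum_jP_j\log P_j$ has drift $\frac12\sum_j|\nabla P_j|^2/P_j$, which is at most $R/(2(1-t))$. We may therefore take expectations. The same argument applies conditionally on $U$. Thus $K$ and $W$ are locally absolutely continuous, with

$$K'=\frac{M_t}{2(1-t)},\qquad W'=\frac{\kappa_t}{2(1-t)}. \tag{10}$$

Given $Y_t$, the recommendation satisfies Assumption 1 with context $\xi_t$. Apply (3) conditionally, average over $Y_t$, and use $I(J;U\mid Y_t)=W-K$. Choosing $s$ as before gives

$$M_t\ge\kappa_t\,e^{-2(W-K)/\kappa_t}\qquad\text{when }\kappa_t>0. \tag{11}$$

Put $x=2(W-K)/d\in[0,w]$ and $\theta=\max(0,1-\kappa_t/d)$. Then

$$e^{-2(W-K)/\kappa_t}\ge e^{-x}\{1-2\theta(1+w)\}.$$

For $\theta\le1/2$ this follows from $e^{-x\theta/(1-\theta)}\ge1-2\theta x$. For $\theta>1/2$ the right side is negative. Hence (10) and (11) imply

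$$\frac2dK'e^{-2K/d}\ge w'e^{-w}\Big\{1-\frac2\ell(1+w)(c_1+c_2w)\Big\}.$$

This also holds when $\kappa_t=0$, since then $w'=0$.

Integrate over $[0,1)$. We have $K(0)=0$ and $K\le I_V$. By martingale convergence, $W$ increases from $I_U$ to $H(J)$. The lemma follows from

$$\int_0^\infty e^{-w}(1+w)(c_1+c_2w)\,dw=2c_1+3c_2. \qquad ∎$$

It remains to bound $\kappa_t$ from below. Let $v_t$ have coordinates $(U_j+\langle Y_t,b_j\rangle)/\sqrt{1-t}$. Then $J=j$ exactly when $\xi_t\in C_j(v_t)$, up to a null event. As in (2),

$$\kappa_t=E\,\Delta(C_J(v_t)),\qquad\text{with }\Delta\ge0. \tag{12}$$

Suppose that $\mathcal E(v)$ is a set of items, depending measurably on $v$, with $\sum_{j\in\mathcal E(v)}p_j\le e^{-\ell/2}$ for every $v$. The event $J\in\mathcal E(v_t)$ then has probability at most $e^{-\ell/2}$ under the product of the laws of $J$ and $v_t$. Data processing for this event gives

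$$P\big(J\in\mathcal E(v_t)\big)\le\frac{2W(t)+2\log2}{\ell}. \tag{13}$$

Now take $\ell=\log(1/\delta)$. We may assume $\ell\ge31$, since otherwise the theorem is trivial. Let
$$\mathcal E(v)=\{j:\gamma(C_j(v))>\sqrt\delta\}.$$
This set has at most $\delta^{-1/2}$ elements, so its $p$-mass is at most $\sqrt\delta$, and (13) applies.

A nonempty region outside $\mathcal E(v)$ has measure $\bar\Phi(z)\le e^{-\ell/2}$. Enclosing the square $[-z,z]^2$ in a disc gives $\bar\Phi(z)\ge e^{-z^2}/4$, so $z^2\ge\ell/4$. By Lemma 1(ii), the region has $\Delta\ge1-4/\ell$. From (12) and (13),

$$1-\kappa_t\le\frac{6+2W(t)}{\ell}.$$

Apply Lemma 2 with $d=1$, $c_1=6$ and $c_2=1$. Since $H(J)\ge\ell$, the remainder is at most $e^{-2\ell}+30/\ell\le31/\ell$. ∎

### A.5. Proof of Theorem 4

Put $\ell=\log(1/\delta_d)$. By enlarging $C_R$, we may assume that $\ell$ exceeds any threshold depending only on $R$. Choose $\epsilon\in(0,1]$ with
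$$\sup_xP(|b_J-x|\le\epsilon)\le2\delta_d\,\epsilon^{d-1}.$$

Let $\mathcal E(v)$ consist of the items $j$ for which $C=C_j(v)$ is nonempty, $|m_C|\le\sqrt\ell$, and the $d$-th smallest eigenvalue of $\Sigma_C$ is at least $1/\ell$. By Lemma 1(i), the closure of each such region contains a disc $D_j$ of dimension $R-d+1$ and radius $\ell^{-1/2}$, centered at its mean.

Choose a maximal subset $\mathcal N\subset\mathcal E(v)$ whose item factors are more than $\epsilon$ apart. Take distinct $j,l\in\mathcal N$, with $y\in D_j$ and $y'\in D_l$. Adding the inequalities that define the two regions gives $\langle y-y',b_j-b_l\rangle\ge0$. Consequently

$$|(y+b_j)-(y'+b_l)|\ge|b_j-b_l|>\epsilon .$$

The $\epsilon/2$-neighborhoods of the discs $D_j+b_j$, $j\in\mathcal N$, are therefore disjoint. Each has volume at least $c_R\,\ell^{-R/2}\epsilon^{d-1}$, and all lie in the ball of radius $4\sqrt\ell$. Here $c_R>0$ and $C'_R$ below depend only on $R$. Comparing volumes gives $|\mathcal N|\le C_R'\,\ell^R\epsilon^{1-d}$.

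By maximality, the $\epsilon$-balls centered at the factors of $\mathcal N$ cover all the factors of $\mathcal E(v)$. For large $\ell$, it follows that

$$\sum_{j\in\mathcal E(v)}p_j\le2C'_R\,\ell^Re^{-\ell}\le e^{-\ell/2},$$

so (13) applies.

By Markov's inequality, the mean of $C_J(v_t)$ has norm above $\sqrt\ell$ with probability at most $R/\ell$. If this does not happen and $J\notin\mathcal E(v_t)$, then the covariance of the region has $d$ eigenvalues below $1/\ell$. In that case $\Delta\ge d(1-1/\ell)$. From (12) and (13),

$$1-\frac{\kappa_t}d\le\frac{R+3+2W(t)}{\ell}.$$

Apply Lemma 2 with $c_1=R+3$ and $c_2=d$. Since $H(J)\ge\log(1/\delta)\ge\ell$, the remainder is at most $(11R+12)/\ell$. ∎
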